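# Minima Stability in Multivariate Shallow ReLU Networks: A Two-Sided Characterization in Function Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A shallow ReLU network at a linearly stable minimum of stochastic gradient descent (SGD) is known to have a bounded weighted norm in Radon space. That condition is only necessary, and it ignores the batch size $B$. Under the same hypotheses, we prove one bound for every subset of the $n$ training points, with a larger weight that depends on $B$. We then prove converses. For gradient descent, we give an exact function space formula for the critical step size of a predictor, on every dataset. For SGD with any batch size, our bounds determine the critical step size up to an explicit factor. In fixed dimension, this factor is $O(\log n)$ for samples from a ball or a sphere, and polylogarithmic for Gaussian samples. In contrast, the known bound can be off by a factor of order $n^2/B$, and on the sphere no other weight in it can do better than $n/4$. Finally, we find the exact order of the largest gradient that a stable predictor can have at a given point.

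## 1 Introduction

An overparameterized network can fit its training data in many ways, but an optimizer with a fixed step size $\eta$ can remain near only some of the resulting minima. Linear stability describes this selection (Wu et al., 2018), and its predictions agree well with the behavior of gradient descent (GD) in practice (Cohen et al., 2021). Stability is a property of the parameters. To understand its effect on predictions, one must ask which *functions* have a stable implementation.

Mulayoff et al. (2021) gave a necessary condition for univariate shallow ReLU networks. Nacson et al. (2023, Thm. 1) extended it to all dimensions, by showing that every stable solution $f$ obeys

$$
\|f\|_{\mathcal R,g}:=\int_{\mathbb S^{d-1}\times\mathbb R} g\,\mathrm d\big|(\mathcal R^*)^{-1}\Delta f\big|\le \frac1\eta-\frac12 . \tag{1}
$$

Here $\mathcal R^*$ is the dual Radon transform and $g$ is a weight determined by the training inputs. Later works extended (1) beyond interpolation and based generalization bounds on it, keeping the same weight (Qiao et al., 2024; Liang et al., 2025, 2026).

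In this paper we strengthen (1) to a characterization. In Sec. 3 we show that a stable solution can be written as a combination of ReLU units, with coefficient measure $\mu$, such that

$$
\int_{T(A)}\Big(\tilde g+\frac{\hat g}{B}\Big)\,\mathrm d|\mu|\le\frac2\eta\cdot\frac{|A|}{n}\qquad\text{for every set $A$ of training points.} \tag{2}
$$

The set $T(A)$ consists of the units that are active only within $A$. The weight $\tilde g$ is the one-sided version of $g$. On a unit that is active on a fraction $P$ of the data, $\hat g$ is at least $\tilde g/P$. Thus each part of the data has its own curvature budget, and small batches make rarely active units much more expensive. The precise statement (Thm. 1) contains (1), with the same constant, as a special case.

In Sec. 4 we show that (2) is also sufficient for stability, up to a factor that is logarithmic or polylogarithmic in $n$ for standard input distributions (Thm. 2 and Prop. 4). In Sec. 5 we close the gap completely for GD, on every dataset (Thm. 3).

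The change of form from (1) to (2) is unavoidable. We prove that on spherical data, every bound of the form (1) loses a factor of order $n$ (Prop. 3).

## 2 Background: Linear stability and the batch size

Let $\mathcal L=\frac1n\sum_{j=1}^n\ell_j$, with $n\ge2$. At step $t$, SGD draws a uniformly random $B$-element set $\mathfrak B_t\subseteq[n]$, independently of the past, and takes a gradient step on $\hat{\mathcal L}_t=\frac1B\sum_{j\in\mathfrak B_t}\ell_j$. GD is the case $B=n$. We use the same notion of stability as Nacson et al. (2023).

**Definition 1 (Linear stability).** A twice differentiable minimum $\theta^*$ is *linearly stable* if, for some $\varepsilon>0$, the iteration

$$
\theta_{t+1}=\theta_t-\eta\big(\nabla\hat{\mathcal L}_t(\theta^*)+\nabla^2\hat{\mathcal L}_t(\theta^*)(\theta_t-\theta^*)\big)
$$

satisfies $\limsup_t\mathbb E\|\theta_t-\theta^*\|\le\varepsilon$ for all $\theta_0$ in the $\varepsilon$-ball around $\theta^*$.

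Write $H$ for the Hessian of $\mathcal L$ at $\theta^*$, and $H_{\mathfrak B}$ for the Hessian of a random batch loss. The proof of (1) uses stability only through $\lambda_{\max}(H)\le2/\eta$. The definition gives more (see proof in App. A).

**Lemma 1 (Trace–rank condition).** *If $\theta^*$ is linearly stable, then every orthogonal projection $\Pi$ of parameter space satisfies*

$$
\operatorname{tr}(\Pi H)\le\frac2\eta\;\mathbb E\operatorname{rank}(\Pi H_{\mathfrak B}\Pi).
$$

Rank-one projections give $\lambda_{\max}(H)\le2/\eta$. When the per-sample Hessians have rank one, $\Pi=I$ gives $\operatorname{tr}H\le2B/\eta$. Wu and Su (2023) proved the latter bound for $B=1$ under mean-square stability. Lemma 1 needs only a bounded expected distance, and the freedom to choose $\Pi$ lets us localize.

## 3 Stability limits curvature on every part of the data

We consider the networks and losses

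$$
f_\theta(x)=\sum_{i=1}^k w_i^{(2)}\sigma\big(x^\top w_i^{(1)}+b_i^{(1)}\big)+b^{(2)},\qquad \ell_j(\theta)=\tfrac12\big(f_\theta(x_j)-y_j\big)^2,
$$

where $\sigma$ is the ReLU and $x_j\in\mathbb R^d$. The *knots* of a network function are the hyperplanes across which its gradient jumps. As in (1), we only consider functions whose knots contain no training input.

**Definition 2 (Stable solution).** A network function $f$ is a *solution* if $f(x_j)=y_j$ for all $j$. It is *stable* for $(\eta,B)$ if it is implemented, at some width, by a linearly stable minimum. Its *critical step size* $\eta_B^*(f)$ is the supremum of such $\eta$.

Our necessary conditions therefore hold at every width. When labels are not specified, we take $y_j=f(x_j)$.

Let $\mathcal Z$ be the set of $z=(v,b)\in\mathbb S^{d-1}\times\mathbb R$ whose hyperplane $v^\top x=b$ contains no training input. Put $\sigma_z(x)=\sigma(v^\top x-b)$. A *representation* of $f$ is a finitely supported signed measure $\mu$ on $\mathcal Z$ such that $f-\int\sigma_z\,\mathrm d\mu(z)$ is constant. Define

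$$
S_z=\{j:v^\top x_j>b\},\qquad T(A)=\{z\in\mathcal Z:S_z\subseteq A\}.
$$

Let $\tilde x_j=(x_j,1)$ and $M=\max_j\|\tilde x_j\|$. Let $s_z\in\mathbb R^n$ have entries $\sigma_z(x_j)$, and let $G_z\in\mathbb R^{n\times(d+1)}$ have rows $1_{\{j\in S_z\}}\tilde x_j^\top$. Our two weights are

$$
\tilde g(z)=\frac{\|s_z\|_1\,\|G_z^\top\mathbf 1\|}{n^2},\qquad \hat g(z)=\frac{\|s_z\|_2\,\|G_z\|_F}{n}.
$$

Equivalently, let $X$ be a uniformly random training input, let $P=\mathbb P(v^\top X>b)$, and let $\mathbb E_z$ be expectation conditioned on this event. Then

$$
\tilde g=P^2\,\mathbb E_z[v^\top X-b]\sqrt{1+\|\mathbb E_zX\|^2},\qquad
\hat g=P\sqrt{\mathbb E_z[(v^\top X-b)^2]}\sqrt{1+\mathbb E_z\|X\|^2}.
$$

Jensen's inequality gives $\tilde g\le P\hat g$. Both weights appear in Nacson et al. (2023), where $\hat g$ is used only on the side of sufficient conditions.

**Theorem 1 (Local properties of stable solutions).** *Let $f$ be a stable solution for $(\eta,B)$. Then $f$ has a representation $\mu$ such that, for every $A\subseteq[n]$,*

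$$
\int_{T(A)}\tilde g\,\mathrm d|\mu|\le\frac{|A|}{n}\Big(\frac1\eta-\frac{|A|}{2n}\Big), \tag{3}
$$

$$
\int_{T(A)}\hat g\,\mathrm d|\mu|\le\frac{|A|}{n}\cdot\frac B\eta . \tag{4}
$$

*For $A=[n]$, the right side of (4) can be replaced by $B/\eta-1/2$.*

The proof is in App. C, and App. H treats networks that do not interpolate. We now interpret the theorem and illustrate it.

### 3.1 Interpretation in Radon space

Every network function can be written as

$$
f(x)=\sum_{i=1}^{k_f}\frac{\alpha_i}{2}\,|v_i^\top x-b_i|+q^\top x+c, \tag{5}
$$

where the $z_i=(v_i,b_i)$ describe its $k_f$ distinct knots. The coefficient $\alpha_i$ is the jump of the normal derivative across the knot, which is the mass that $(\mathcal R^*)^{-1}\Delta f$ assigns to it. Thus $\|f\|_{\mathcal R,w}=\sum_i|\alpha_i|w(z_i)$ for an even weight $w$.

Every representation satisfies $\mu(z_i)+\mu(-z_i)=\alpha_i$. Hence, for any weight $w\ge0$,

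$$
\|f\|_w:=\inf_\mu\int w\,\mathrm d|\mu|\ \ge\ \|f\|_{\mathcal R,w^\flat},\qquad w^\flat(z):=\min\{w(z),w(-z)\}, \tag{6}
$$

where the infimum is over representations of $f$. The weight in (1) is $g=\tilde g^\flat$, so (3) with $A=[n]$ implies (1). Likewise, the last statement of Thm. 1 implies

$$
\|f\|_{\mathcal R,\hat g^\flat}\le\frac B\eta-\frac12 .
$$

For $B=1$, this is (1) with the factor $P^2$ in the weight improved to $P$.

The other sets $A$ prevent curvature from concentrating on a small part of the data. To express this by a single number, put $g_B=\tilde g+\hat g/B$ and define

$$
\|f\|_{\mathcal C,B}:=\inf_\mu\ \max_{\emptyset\ne A\subseteq[n]}\ \frac{n}{|A|}\int_{T(A)}g_B\,\mathrm d|\mu| .
$$

Theorem 1 gives (2), and therefore $\|f\|_{\mathcal C,B}\le2/\eta$. We call this quantity the *Carleson stability norm*, since (2) has the form of Carleson's (1962) condition, with $T(A)$ as the tent over $A$.

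### 3.2 Interpretation in primal space

The local bounds control the predictor pointwise. Say that a distribution $\nu$ on the closed unit ball has *cap exponent* $\gamma>0$ if, for some $c_1,c_2>0$,

$$
c_1\min(h,1)^\gamma\le\nu\{x:v^\top x>1-h\}\le c_2\min(h,1)^\gamma\qquad\text{for all }v\in\mathbb S^{d-1},\ h>0. \tag{7}
$$

The uniform distribution on the ball has $\gamma=(d+1)/2$. The one on the sphere has $\gamma=(d-1)/2$ for $d\ge2$. Multiplying by a density bounded above and below preserves (7).

In statements about random inputs, $\delta\in(0,1/2)$ and $L=\log(n/\delta)$. Constants, including those hidden by $\lesssim$ and $\asymp$, depend only on $d,\gamma,c_1,c_2$. We have the following (see proof in App. F).

**Proposition 1.** *Let the inputs be i.i.d. from a distribution with cap exponent $\gamma$. With probability at least $1-\delta$, the following holds for all $B$, all $\eta\le1$, and all $x$ with $t:=1-\|x\|\ge C(L/n)^{1/\gamma}$:*

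$$
\sup_f\|\nabla f(x)\|\asymp\frac{\min\{B,\,t^{-\gamma}\}}{\eta\,t}.
$$

*The supremum is over all labels and all solutions that are stable for $(\eta,B)$ and differentiable at $x$.*

On the uniform ball, (1) permits gradients of order $t^{-(d+2)}/\eta$. The true order for GD is $t^{-(d+3)/2}/\eta$. For SGD with a fixed batch size it is $t^{-1}/\eta$, so the exponent no longer depends on the dimension.

### 3.3 Examples

The following two examples are proved in App. G.

**Example 1: Memorizing one point.** The constant in (4) is optimal for every batch size, whereas (1) loses a factor of order $n^2/B$.

**Proposition 2.** *Suppose $x_j$ is not in the convex hull of the other inputs, and let $0<\epsilon\le1$. There is $z\in\mathcal Z$ with $S_z=\{j\}$ such that, for $f=a\sigma_z$ with $a>0$ and for $u=\sigma_z(x_j)\|\tilde x_j\|$:*

1. *$f$ is stable if $au\le B(1/\eta-1/2)$;*
2. *$f$ is unstable if $au>(B+\epsilon)/\eta$;*
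3. *$f$ satisfies (1) whenever $au\le n^2(1/\eta-1/2)$.*

**Example 2: Points on a sphere.** Here no replacement for $g$ can repair (1), even one tailored to the inputs, the step size and the batch size.

**Proposition 3.** *Let the inputs be $n\ge3$ distinct points on a sphere, and fix $B$ and $\eta\le1$. Let $w\ge0$ be an even weight such that $\|f\|_{\mathcal R,w}\le1$ for all solutions that are stable for $(\eta,B)$, whatever the labels. Then some $f$ satisfies $\|f\|_{\mathcal R,w}\le1$ and yet has $\eta_B^*(f)\le4\eta/n$.*

## 4 Local bounds lead to stability

The converse of Thm. 1 involves one constant, which measures how much the active sets of different units overlap:

$$
\kappa=M\max_j\sum_{l=1}^n\omega_{jl},\qquad \omega_{jl}=\sup\Big\{\frac{\|s_z\|_\infty}{\|s_z\|_1}:z\in\mathcal Z,\ j,l\in S_z\Big\}.
$$

It depends only on the inputs. We have the following (see proof in App. D).

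**Theorem 2 (Two-sided bound for SGD).** *For every dataset and batch size, a solution with $\kappa\|f\|_{\mathcal C,B}<1/\eta-1/2$ is stable for $(\eta,B)$. Consequently,*

$$
\max\{1,\|f\|_{\mathcal C,B}\}\le\frac{2}{\eta_B^*(f)}\le1+2\kappa\|f\|_{\mathcal C,B}.
$$

We always have $\kappa\le Mn$. For standard distributions, $\kappa$ is much smaller (see proof in App. F).

**Proposition 4.** *Let the inputs be i.i.d. from $\nu$. With probability at least $1-\delta$:*

1. *$\kappa\le C\log(n/\delta)$ if $\nu$ satisfies (7);*
2. *$\kappa\le C\log^{C}(n/\delta)$ if $\nu=\mathcal N(0,I_d)$.*

Thus, on the sphere, the Carleson stability norm determines the critical step size within a factor $O(\log n)$, simultaneously for all solutions and batch sizes. By Prop. 3, any single weighted norm loses a factor of order $n$ on the same data.

## 5 The exact stability threshold of GD

For GD we can remove the factor $\kappa$ by using more weights. Let $\mathcal Q$ be the set of positive semidefinite $n\times n$ matrices of trace one. For $Q\in\mathcal Q$, define

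$$
g_Q(z)=\frac1n\sqrt{(s_z^\top Qs_z)\operatorname{tr}(G_z^\top QG_z)},\qquad c_Q=\frac{\mathbf 1^\top Q\mathbf 1}{n}.
$$

**Theorem 3 (Exact threshold for GD).** *For every dataset and every solution $f$,*

$$
\frac{2}{\eta_n^*(f)}=\max_{Q\in\mathcal Q}\big\{c_Q+2\|f\|_{g_Q}\big\}.
$$

*More precisely, stability with any batch size implies*

$$
\|f\|_{g_Q}\le\frac1\eta-\frac{c_Q}2\qquad\text{for all }Q\in\mathcal Q. \tag{8}
$$

*If all these inequalities are strict, then $f$ is stable for GD.*

The choice $Q=\mathbf 1\mathbf 1^\top/n$ gives $g_Q=\tilde g$ and $c_Q=1$, which yields (1). The full family (8) contains all the information about stability for GD, except at the threshold itself.

The norms in (8) can be read directly from the form (5) of the function. For any weight $w:\mathcal Z\to[0,\infty)$,

$$
\|f\|_w=\max_\xi\Big\{\xi^\top q+\sum_{i=1}^{k_f}\min\Big(|\alpha_i|w(z_i)-\frac{\alpha_i}2\xi^\top v_i,\ |\alpha_i|w(-z_i)+\frac{\alpha_i}2\xi^\top v_i\Big)\Big\}. \tag{9}
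$$

The maximum is over $\xi\in\mathbb R^d$ with $|\xi^\top v|\le w(z)+w(-z)$ for all $z=(v,b)\in\mathcal Z$. Taking $\xi=0$ gives $\|f\|_{\mathcal R,w^\flat}$, and the other choices account for the linear part of $f$. Theorem 3 and formula (9) are proved in App. E.

The stable implementations in Thms. 2 and 3 exist at every width $k\ge2k_f+2d+n(n+1)$ (App. B).

## 6 Related work

The closest results are those of Mulayoff et al. (2021) and Nacson et al. (2023). They evaluate the tangent Gram matrix on the all-ones vector, and eliminate the scale of each neuron by the AM–GM inequality. Our proof of (3) is their argument applied to indicator vectors. Nacson et al. also rescale neurons to obtain a sufficient condition for GD. That condition involves the unweighted $\mathcal R$-norm and does not match (1). We borrow the rescaling idea. The splitting of a representation into even and odd parts, used for (9), follows Ongie et al. (2020).

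Qiao et al. (2024) and Liang et al. (2025, 2026) study generalization of flat networks that need not interpolate. The multivariate regularity bound in these works is (1) with an extra term $(R+1)\sqrt{2\mathcal L}$, where $R$ bounds the input norms. Appendix H strengthens that bound too. Flat interpolation by neurons that each isolate one point appears in Wen et al. (2023) and Liang et al. (2026), and our examples use this construction. For linear networks, minimal sharpness was studied by Mulayoff and Michaeli (2020) and in arXiv:2612.07630.

In parameter space, batch-dependent conditions have mainly been derived from second or higher moments (Défossez and Bach, 2015; Wu et al., 2018; Ma and Ying, 2021; Wu and Su, 2023). Mulayoff and Michaeli (2024) found the exact mean-square threshold of a given minimum. Wu and Su also bound the path norm of bias-free networks on spherical data. These necessary conditions assume stronger moment bounds than Def. 1 provides. To work with Def. 1 we use the idea, due to Ogura et al. (2015), of bounding the mean growth of a random matrix product from below by a matrix-weighted average. Lemma 1 comes from choosing suitable reflections as the weights.

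## 7 Conclusion

Stability imposes a curvature budget on every part of the training data, and smaller batches make these budgets stricter. For GD we identified the critical step size of every solution exactly. For SGD we identified it up to logarithmic factors, for standard input distributions in fixed dimension.

We do not know whether these logarithmic factors can be reduced, and Thm. 2 may be loose when the dimension grows with $n$. Like (1), our results concern the linearized dynamics at twice differentiable minima.

## References

- I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 1988.
- S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- L. Carleson. Interpolations by bounded analytic functions and the corona problem. *Annals of Mathematics*, 1962.
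- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.
- A. Défossez and F. Bach. Averaged least-mean-squares: bias-variance trade-offs and optimal sampling distributions. *AISTATS*, 2015.
- T. Liang, D. Qiao, Y.-X. Wang, and R. Parhi. Stable minima of ReLU neural networks suffer from the curse of dimensionality: the neural shattering phenomenon. *NeurIPS*, 2025. arXiv:2506.20779.
- T. Liang, A. Cloninger, R. Parhi, and Y.-X. Wang. Generalization below the edge of stability: the role of data geometry. *ICLR*, 2026. arXiv:2510.18120.
- C. Ma and L. Ying. On linear stability of SGD and input-smoothness of neural networks. *NeurIPS*, 2021.
- S. Ma, R. Bassily, and M. Belkin. The power of interpolation. *ICML*, 2018.
- *Minimal sharpness of linear networks.* arXiv:2612.07630, 2026.
- R. Mulayoff and T. Michaeli. Unique properties of flat minima in deep networks. *ICML*, 2020.
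- R. Mulayoff and T. Michaeli. Exact mean square linear stability analysis for SGD. *COLT*, 2024.
- R. Mulayoff, T. Michaeli, and D. Soudry. The implicit bias of minima stability: a view from function space. *NeurIPS*, 2021.
- M. S. Nacson, R. Mulayoff, G. Ongie, T. Michaeli, and D. Soudry. The implicit bias of minima stability in multivariate shallow ReLU networks. *ICLR*, 2023. arXiv:2306.17499.
- M. Ogura, V. M. Preciado, and R. M. Jungers. Efficient method for computing lower bounds on the $p$-radius of switched linear systems. arXiv:1503.03034, 2015.
- G. Ongie, R. Willett, D. Soudry, and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.
- D. Qiao, K. Zhang, E. Singh, D. Soudry, and Y.-X. Wang. Stable minima cannot overfit in univariate ReLU networks: generalization by large step sizes. *NeurIPS*, 2024.
- M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.
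- K. Wen, Z. Li, and T. Ma. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. *NeurIPS*, 2023.
- L. Wu, C. Ma, and W. E. How SGD selects the global minima in over-parameterized learning: a dynamical stability perspective. *NeurIPS*, 2018.
- L. Wu and W. J. Su. The implicit regularization of dynamical stability in stochastic gradient descent. *ICML*, 2023.

## A Proof of Lemma 1

Let $J_t=I-\eta H_{\mathfrak B_t}$. Run the iteration of Def. 1 from $\theta^*$ and from a nearby point, using the same batches, and subtract. By the triangle inequality and homogeneity,

$$
\sup_t\mathbb E\|J_{t-1}\cdots J_0\,x\|<\infty\qquad\text{for every vector }x. \tag{10}
$$

For each batch, let $P_{\mathfrak B}$ be the orthogonal projection onto the range of $\Pi H_{\mathfrak B}\Pi$. The matrix $U_{\mathfrak B}=I-2P_{\mathfrak B}$ is symmetric and orthogonal. Define a linear map on square matrices by

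$$
\mathcal T(Z)=\mathbb E\big[(I-\eta H_{\mathfrak B})\,Z\,U_{\mathfrak B}\big].
$$

Both outer factors are symmetric, so $\mathcal T$ is self-adjoint for the Frobenius inner product. By independence of the batches,

$$
\|\mathcal T^t(Z)\|_F=\big\|\mathbb E[J_{t-1}\cdots J_0\,Z\,U_{\mathfrak B_0}\cdots U_{\mathfrak B_{t-1}}]\big\|_F\le\mathbb E\|J_{t-1}\cdots J_0Z\|_F .
$$

Applying (10) to the columns of $Z$ shows that this is bounded in $t$. Hence all eigenvalues of $\mathcal T$ lie in $[-1,1]$, and

$$
\langle\Pi,\mathcal T(\Pi)\rangle\le\|\Pi\|_F^2=\operatorname{tr}\Pi .
$$

On the other hand, $\Pi P_{\mathfrak B}=P_{\mathfrak B}$ and $(\Pi H_{\mathfrak B}\Pi)U_{\mathfrak B}=-\Pi H_{\mathfrak B}\Pi$. Since $\mathbb EH_{\mathfrak B}=H$,

$$
\langle\Pi,\mathcal T(\Pi)\rangle=\mathbb E\operatorname{tr}\big[(\Pi-\eta\Pi H_{\mathfrak B}\Pi)U_{\mathfrak B}\big]=\operatorname{tr}\Pi-2\,\mathbb E\operatorname{rank}(\Pi H_{\mathfrak B}\Pi)+\eta\operatorname{tr}(\Pi H).
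$$

Comparing the last two displays proves the lemma. ∎

## B Gram matrices of implementations

### B.1 Hessian computation

Let $\theta$ be a twice differentiable minimum with zero loss. We first check that a neuron with $w_i^{(2)}\ne0$ has no vanishing preactivation on the data. Suppose it has $n_+$ positive and $n_0$ vanishing preactivations. After a small shift of $b_i^{(1)}$ by $\tau$,

$$
\partial\mathcal L/\partial b^{(2)}=w_i^{(2)}\big(n_+\tau+n_0\sigma(\tau)\big)/n .
$$

This is differentiable at $\tau=0$ only if $n_0=0$.

A neuron with zero output weight is differentiable in its parameters at $\theta$ regardless of its preactivations. So $\phi_j=\nabla_\theta f_\theta(x_j)$ exists, and $\nabla\ell_j=0$ and $\nabla^2\ell_j=\phi_j\phi_j^\top$. With $\Phi=[\phi_1,\dots,\phi_n]$ and the Gram matrix $K=\Phi^\top\Phi$, we have

$$
H=\Phi\Phi^\top/n,\qquad \lambda_{\max}(H)=\lambda_{\max}(K)/n .
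$$

For $r>0$, let $K_z(r)=r\,s_zs_z^\top+r^{-1}G_zG_z^\top$. A *list* for $f$ is a finite family of triples $(a_i,z_i,r_i)$, with $a_i\neq0$, $z_i\in\mathcal Z$ and $r_i>0$, such that $\sum_ia_i\delta_{z_i}$ represents $f$. Its matrix is

$$
\mathbf 1\mathbf 1^\top+\sum_i|a_i|K_{z_i}(r_i). \tag{11}
$$

Every function we consider has a list. Indeed, by (5) it is a combination of the $\sigma_{z_i}$ plus an affine function, and $\sigma_z-\sigma_{-z}=v^\top x-b$ supplies any linear part.

**Lemma 2.** *Let $f$ be a solution.*

1. *For a twice differentiable implementation of $f$, the neurons with $w_i^{(1)}\ne0$ and $w_i^{(2)}\ne0$ form a list. The coordinates of such a neuron contribute exactly $|a_i|K_{z_i}(r_i)$ to $K$, and $K$ dominates (11) in the semidefinite order.*
2. *Every list is realized by a twice differentiable implementation whose Gram matrix equals (11).*
3. *Every list can be replaced by one with at most $2k_f+2d+n(n+1)$ triples, whose matrix is no larger in the semidefinite order.*

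*Proof.* For part 1, set

$$
a_i=w_i^{(2)}\|w_i^{(1)}\|,\qquad z_i=\frac{(w_i^{(1)},-b_i^{(1)})}{\|w_i^{(1)}\|},\qquad r_i=\frac{\|w_i^{(1)}\|}{|w_i^{(2)}|}.
$$

The derivative of $f_\theta(x_j)$ in $w_i^{(2)}$ is $\|w_i^{(1)}\|\sigma_{z_i}(x_j)$. Its gradient in $(w_i^{(1)},b_i^{(1)})$ is $w_i^{(2)}1_{\{j\in S_{z_i}\}}\tilde x_j$. These give the stated contribution. The output bias contributes $\mathbf 1\mathbf 1^\top$. The remaining neurons are constant functions of $x$ and contribute positive semidefinite matrices.

For part 2, invert these formulas by taking $\|w_i^{(1)}\|^2=|a_i|r_i$ and $(w_i^{(2)})^2=|a_i|/r_i$. No preactivation vanishes, because $z_i\in\mathcal Z$.

For part 3, first merge all triples with a common $z$. Summing over them, put $a=\sum a_i$, $p=\sum|a_i|r_i$ and $p'=\sum|a_i|/r_i$. Cauchy–Schwarz gives $|a|\le\sqrt{pp'}$, so

$$
|a|\,K_z\big(\sqrt{p/p'}\big)\preceq p\,s_zs_z^\top+p'G_zG_z^\top .
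$$

After merging and discarding zero coefficients, at most $2k_f$ triples lie on knots. The others come in pairs with coefficients $a,-a$ at $z,-z$. Each pair contributes a linear coefficient and a symmetric matrix, that is, a vector in a space of dimension $d+n(n+1)/2$. By Carathéodory's theorem for cones, the sum of these vectors is a nonnegative combination of at most that many of them. Keep those pairs and rescale their coefficients. ∎

### B.2 Sufficient conditions

The next lemma is a standard second-moment calculation (cf. Wu et al., 2018; Ma et al., 2018).

**Lemma 3.** *Let $\beta=\frac{n-B}{B(n-1)}\in[0,1/B]$ and $W=(1-\beta)K/n+\beta\operatorname{diag}(K)$. A twice differentiable zero-loss minimum with $\lambda_{\max}(W)\le2/\eta$ is linearly stable.*

*Proof.* A batch contains a given index with probability $B/n$, and a given pair of distinct indices with probability $\frac{B(B-1)}{n(n-1)}$. Expanding the square gives

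$$
\mathbb EH_{\mathfrak B}^2=\tfrac1n\Phi W\Phi^\top\preceq\tfrac2\eta H .
$$

Therefore $\mathbb E(I-\eta H_{\mathfrak B})^2\preceq I$, and $\mathbb E\|\theta_t-\theta^*\|^2$ is nonincreasing. Jensen's inequality finishes the proof. ∎

This criterion is preserved when $K$ decreases in the semidefinite order. Adding neurons with $w^{(2)}_i=0$, $w_i^{(1)}=0$ and $b_i^{(1)}=-1$ changes neither $f$ nor $K$. With Lemma 2(3), this proves the width claim in Sec. 5.

**Lemma 4.** *A solution represented by $\sum_ia_i\delta_{z_i}$ is stable for $(\eta,B)$ if*

$$
M\max_j\sum_{i:\,j\in S_{z_i}}|a_i|\,\|s_{z_i}\|_\infty\Big(\frac{|S_{z_i}|}{n}+\frac1B\Big)\le\frac1\eta-\frac12 . \tag{12}
$$

*Proof.* Apply Lemma 2(2) with $r_i=M/\|s_{z_i}\|_\infty$, or with any $r_i$ if $S_{z_i}$ is empty. The entries of $K_{z_i}(r_i)$ vanish outside $S_{z_i}\times S_{z_i}$, and are at most $2M\|s_{z_i}\|_\infty$ in absolute value. So each absolute row sum of $W$ is at most one plus twice the left side of (12). Hence $\lambda_{\max}(W)\le2/\eta$, and Lemma 3 applies. ∎

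## C Proof of Theorem 1

Take a linearly stable implementation and its list from Lemma 2(1). Put $\mu=\sum_ia_i\delta_{z_i}$, so that $|\mu|\le\sum_i|a_i|\delta_{z_i}$. Fix $A$, and let $I_A=\{i:z_i\in T(A)\}$.

For $i\in I_A$, the AM–GM inequality gives

$$
\mathbf 1_A^\top K_{z_i}(r_i)\mathbf 1_A=r_i\|s_{z_i}\|_1^2+r_i^{-1}\|G_{z_i}^\top\mathbf 1\|^2\ge2n^2\tilde g(z_i).
$$

Lemma 1 implies $\lambda_{\max}(K)\le2n/\eta$. Therefore

$$
|A|^2+2n^2\sum_{i\in I_A}|a_i|\tilde g(z_i)\le\mathbf 1_A^\top K\mathbf 1_A\le\frac{2n|A|}{\eta},
$$

which proves (3).

Next, let $\Pi$ be the coordinate projection onto the parameters of the neurons in $I_A$. By AM–GM again,

$$
\operatorname{tr}(\Pi H)=\frac1n\sum_{i\in I_A}|a_i|\big(r_i\|s_{z_i}\|_2^2+r_i^{-1}\|G_{z_i}\|_F^2\big)\ge2\sum_{i\in I_A}|a_i|\hat g(z_i).
$$

These neurons are inactive outside $A$, so $\Pi\phi_j=0$ for $j\notin A$. Thus

$$
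\mathbb E\operatorname{rank}(\Pi H_{\mathfrak B}\Pi)\le\mathbb E|\mathfrak B\cap A|=\frac{B|A|}{n},
$$

and Lemma 1 gives (4). Finally, $\Pi=I$ also includes the output bias, and gives $1+2\sum_i|a_i|\hat g(z_i)\le2B/\eta$. ∎

## D Proof of Theorem 2

Choose $\Gamma$ with $\|f\|_{\mathcal C,B}<\Gamma$ and $\kappa\Gamma\le1/\eta-1/2$. There is a representation $\mu=\sum_ia_i\delta_{z_i}$, with distinct $z_i$, such that

$$
n\int_{T(A)}g_B\,\mathrm d|\mu|\le\Gamma|A|\qquad\text{for all }A\subseteq[n].
$$

This includes $A=\emptyset$, since $g_B$ vanishes on $T(\emptyset)$.

The last column of $G_z$ is the indicator of $S_z$. So $\|G_z^\top\mathbf 1\|\ge|S_z|$ and $\|s_z\|_2\|G_z\|_F\ge\|s_z\|_2|S_z|^{1/2}\ge\|s_z\|_1$. Hence

$$
g_B(z)\ge\frac{\|s_z\|_1}{n}\Big(\frac{|S_z|}n+\frac1B\Big). \tag{13}
$$

Fix $j$, and let $A_\tau=\{l:\omega_{jl}>\tau\}$. For $i$ with $j\in S_{z_i}$, put $\tau_i=\|s_{z_i}\|_\infty/\|s_{z_i}\|_1\le1$. By the definition of $\omega_{jl}$, if $\tau_i>\tau$ then $S_{z_i}\subseteq A_\tau$. Using (13), the $j$th sum in (12) is at most

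$$
n\sum_{i:\,j\in S_{z_i}}|a_i|g_B(z_i)\,\tau_i\le\int_0^1n\int_{T(A_\tau)}g_B\,\mathrm d|\mu|\,\mathrm d\tau\le\Gamma\int_0^1|A_\tau|\,\mathrm d\tau=\Gamma\sum_l\omega_{jl}.
$$

So the left side of (12) is at most $\kappa\Gamma$, and $f$ is stable by Lemma 4. This gives the upper bound on $2/\eta_B^*(f)$.

For the lower bound, stability implies $\|f\|_{\mathcal C,B}\le2/\eta$ by Thm. 1. It also implies $1\le2/\eta$, by (3) with $A=[n]$. ∎

## E Proof of Theorem 3

### E.1 The minimax identity

Let $\mathcal K$ be the set of matrices (11) of all lists for $f$. This set is convex: multiply the coefficients of two lists by $\lambda$ and $1-\lambda$, and concatenate them.

For every $Q\in\mathcal Q$ we have $\inf_{r>0}\operatorname{tr}(QK_z(r))=2n\,g_Q(z)$, also when one of the two factors in $g_Q$ vanishes. Optimizing first the scales $r_i$ and then the representation gives

$$
\inf_{K\in\mathcal K}\frac{\operatorname{tr}(QK)}n=c_Q+2\|f\|_{g_Q}.
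$$

Sion's (1958) theorem allows us to exchange infimum and supremum for a continuous bilinear function on a product of two convex sets, one of which is compact. Therefore

$$
\Lambda:=\inf_{K\in\mathcal K}\frac{\lambda_{\max}(K)}n=\inf_{K\in\mathcal K}\max_{Q\in\mathcal Q}\frac{\operatorname{tr}(QK)}n=\max_{Q\in\mathcal Q}\big\{c_Q+2\|f\|_{g_Q}\big\}.
$$

The last maximum is attained, because an infimum of continuous functions is upper semicontinuous.

If $f$ is stable for some batch size, then Lemmas 1 and 2(1) give $\Lambda\le2/\eta$, which is (8). If all inequalities in (8) are strict, then $\Lambda<2/\eta$. In that case some $K\in\mathcal K$ has $\lambda_{\max}(K)/n<2/\eta$. By Lemma 2(2), and Lemma 3 with $\beta=0$, $f$ is stable for GD. ∎

### E.2 The formula for the norm

Choose one orientation $z=(v_z,b_z)$ of each hyperplane that avoids the data, using $z_i$ for the knots. Put $\alpha_z=\alpha_i$ if $z=z_i$, and $\alpha_z=0$ otherwise. Since $\sigma(t)=(|t|+t)/2$, the representations of $f$ are exactly the measures

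$$
\mu(\pm z)=\frac{\alpha_z}2\pm t_z,\qquad\text{with $(t_z)$ finitely supported and }\sum_zt_zv_z=q .
$$

The cost of such a measure is $\sum_z\psi_z(t_z)$, where

$$
\psi_z(t)=w(z)|\alpha_z/2+t|+w(-z)|\alpha_z/2-t| .
$$

Let $F(q)$ be the infimal cost, as a function of $q$. It is finite and convex on $\mathbb R^d$, so $F(q)=\max_\xi\{\xi^\top q-F^*(\xi)\}$, where

$$
-F^*(\xi)=\inf_{(t_z)}\sum_z\big(\psi_z(t_z)-t_z\,\xi^\top v_z\big).
$$

Each summand is convex and piecewise linear in $t_z$. It is bounded below exactly when $|\xi^\top v_z|\le w(z)+w(-z)$. Its minimum is then attained at one of the points $t_z=\pm\alpha_z/2$, and is zero off the knots. Substituting these values gives (9). ∎

## F Proofs for random inputs

### F.1 Two tools

We use the following consequence of the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Thm. 5.1), applied to half-spaces, which have VC dimension $d+1$. There is $C_d\ge1$ such that, with probability at least $1-\delta/3$, every open half-space $\mathcal H$ satisfies

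$$
\frac{\nu(\mathcal H)}2-\epsilon_n\le\frac{|\{j:x_j\in\mathcal H\}|}{n}\le2\nu(\mathcal H)+\epsilon_n,\qquad\epsilon_n=\frac{C_dL}{n}. \tag{14}
$$

We also use an engulfing property of the kind familiar from cap coverings (Bárány and Larman, 1988). A *cap of height $h$* is a set $\{y:\|y\|\le1,\ v^\top y>1-h\}$ with $\|v\|=1$.

**Lemma 5.** *The caps of height at most $h$ that contain a given point all lie in one cap of height $9h$.*

*Proof.* Enlarge the caps to height $h$. Every point $y$ of the cap with normal $v$ has $\|y-v\|^2<2h$. Fix one of the caps, with normal $v_0$. Since the caps share a point, every other normal $v$ has $\|v-v_0\|<2\sqrt{2h}$. For $y$ in the cap with normal $v$,

$$
1-v_0^\top y=(1-v^\top y)+(v-v_0)^\top(y-v)+\tfrac12\|v-v_0\|^2<h+4h+4h .\qquad∎
$$

### F.2 Proof of Proposition 1

Work on the event (14). If $C$ is large enough, every cap of height $h\ge t/2$ contains a fraction $\asymp\min(h,1)^\gamma$ of the inputs.

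*Upper bound.* Take $\mu$ from Thm. 1. Units with $v^\top x<b$ vanish near $x$, so

$$
\|\nabla f(x)\|\le|\mu|\{(v,b):v^\top x\ge b\}.
$$

Each unit in this set has $h:=1-b\ge t$. On the cap of height $h/2$ with the same normal, its value exceeds $h/2$. So (13) gives

$$
g_B(z)\gtrsim h\min(h,1)^\gamma\big(\min(h,1)^\gamma+1/B\big).
$$

By (2) with $A=[n]$, the units with $h\ge1$ have total mass $\lesssim1/\eta$.

Now let $\tau=2^it<1$, with $i\ge0$ an integer, and consider the units in the set with $h\in[\tau,2\tau)$. The caps of height $2\tau$ with the same normals contain $x$. By Lemma 5, these units all belong to $T(A)$, where $A$ indexes the inputs in one cap of height $18\tau$. Since $|A|/n\lesssim\tau^\gamma$, (2) bounds their mass by a constant times

$$
\frac{1}{\eta\,\tau\,(\tau^\gamma+1/B)}\le\frac{2^{-i}}{\eta\,t\,(t^\gamma+1/B)} .
$$

Summing over $i$ proves the upper bound, because $(t^\gamma+1/B)^{-1}\asymp\min\{B,t^{-\gamma}\}$.

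*Lower bound.* Choose a unit vector $v$ with $v^\top x=\|x\|$, and $h\in(t,2t)$ with $z=(v,1-h)\in\mathcal Z$. For $f=a\sigma_z$ with $a>0$, we have $\|\nabla f(x)\|=a$. The left side of (12) is $\lesssim at(t^\gamma+1/B)$, and its right side is at least $1/(2\eta)$. So $f$ is stable when $a=c/(\eta t(t^\gamma+1/B))$, for a small constant $c$. ∎

This unit has $g(z)\le\tilde g(z)\lesssim t^{2\gamma+1}$. Hence (1) permits $a\asymp t^{-2\gamma-1}/\eta$, as stated in Sec. 3.2.

### F.3 Proof of Proposition 4

Let $V(x,p)$ be the union of the open half-spaces that contain $x$ and have $\nu$-measure less than $p$. Suppose that $R>0$ and $D\ge2$ satisfy the following.

- **(a)** With probability at least $1-\delta/3$, all inputs have norm at most $R$.
- **(b)** For all unit $v$ and all $b<R$, we have $\nu\{v^\top x>b+(R-b)/D\}\ge\nu\{v^\top x>b\}/D$.
- **(c)** For all $\|x\|\le R$ and $p>0$, we have $\nu(V(x,p))\le Dp$.

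We first show that, with probability at least $1-\delta$,

$$
\kappa\le C'_d\sqrt{1+R^2}\,D^3L. \tag{15}
$$

Assume the events in (a) and (14). Take $z=(v,b)$ with $S_z\neq\emptyset$, and put $p=\nu\{v^\top x>b\}$. Then $\|s_z\|_\infty\le R-b$. Let $p_0=4D^2\epsilon_n$. If $p\ge p_0$, then (b) and (14) show that at least $np/(4D)$ entries of $s_z$ exceed $(R-b)/D$. Thus

$$
\frac{\|s_z\|_\infty}{\|s_z\|_1}\le\chi(p):=\begin{cases}1,&p<p_0,\\[2pt]4D^2/(np),&p\ge p_0.\end{cases}
$$

The function $\chi$ is nonincreasing, because $n\epsilon_n\ge1$. Let $p(x,y)$ be the infimal measure of an open half-space containing both $x$ and $y$. Then $\omega_{jl}\le\chi(p(x_j,x_l))$ on these events.

We now bound the sums of the right side, without conditioning on these events. We have $\{y:p(x,y)<p\}=V(x,p)$. Also, $\chi(p)>\tau$ implies $p<\max\{p_0,4D^2/(n\tau)\}$. So for $\|x\|\le R$, (c) gives

$$
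\int\chi(p(x,y))\,\mathrm d\nu(y)\le Dp_0+\int_0^1\min\Big\{1,\frac{4D^3}{n\tau}\Big\}\mathrm d\tau\le Dp_0+\frac{1+4D^3\log n}{n}\lesssim\frac{D^3L}{n}.
$$

Condition on $x_j$, with $\|x_j\|\le R$. The variable $Y_j=\sum_{l\ne j}\chi(p(x_j,x_l))$ is then a sum of independent variables in $[0,1]$, so $\mathbb Ee^{Y_j}\le e^{2\mathbb EY_j}$. By Markov's inequality, outside an event of probability $\delta/(3n)$,

$$
Y_j\le2\mathbb EY_j+\log(3n/\delta)\lesssim D^3L .
$$

A union bound, together with $\omega_{jj}\le1$ and $M\le\sqrt{1+R^2}$, proves (15). It remains to verify (a)–(c).

*Distributions satisfying (7).* Take $R=1$. Halving the height of a cap multiplies its measure by at least $2^{-\gamma}c_1/c_2$. This gives (b) for a constant $D$.

Condition (c) is trivial for $p\ge c_1$ once $D\ge1/c_1$. For $p<c_1$, a half-space of measure less than $p$ cuts off a cap of height less than $(p/c_1)^{1/\gamma}$. Lemma 5 then gives $\nu(V(x,p))\le9^\gamma(c_2/c_1)p$. So $D$ can be taken constant, and (15) proves part 1.

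*Gaussian inputs.* By Gaussian concentration, (a) holds with $R=\sqrt d+\sqrt{2\log(3n/\delta)}\ge2$. Let $\Psi$ be the standard normal tail function. We use the standard estimates

$$
-\frac{\Psi'(b)}{\Psi(b)}\le1+|b|,\qquad \nu\{\|y\|>b\}\lesssim(1+b)^{d-1}\Psi(b)\quad(b\ge0).
$$

Take $D\ge2R^2$. For $-R\le b<R$, the shift in (b) is at most $1/R$, so the ratio of the two tails is at least $e^{-2}\ge1/D$. For $b<-R$, the shifted threshold is negative, so its tail is at least $1/2$. This proves (b).

Condition (c) is trivial for $p\ge1/2$. For $p=\Psi(b)<1/2$, the set $V(x,p)$ lies in $\{\|y\|>b\}$, and it is empty unless $b<R$. Hence $\nu(V(x,p))\lesssim R^{d-1}p$. So we may take $D\asymp R^{d+1}$, and (15) proves part 2. ∎

## G Proofs for the examples

### G.1 Proof of Proposition 2

Separate $x_j$ strictly from the other inputs, and slide the hyperplane toward $x_j$. Then $u\to0$, while $\tilde g(-z)$ tends to a positive limit. Fix $z$ with $S_z=\{j\}$ and $u\le\epsilon\,\tilde g(-z)$. We have $\tilde g(z)=u/n^2$ and $\hat g(z)=u/n$. Since $g\le\tilde g$, part 3 follows.

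For part 1, the scale $r=\|\tilde x_j\|/\sigma_z(x_j)$ gives $K=\mathbf 1\mathbf 1^\top+2au\,e_je_j^\top$. The nonzero eigenvalues of $H_{\mathfrak B}$ are those of the principal submatrix of $K/B$ indexed by $\mathfrak B$. Hence

$$
0\preceq H_{\mathfrak B}\preceq(1+2au/B)I\preceq(2/\eta)I .
$$

Every linearized step is therefore nonexpansive, and $f$ is stable.

For part 2, suppose $f$ is stable, and take $\mu$ from Thm. 1. Inequality (4) with $A=\{j\}$ gives $|\mu(z)|u\le B/\eta$. Inequality (3) with $A=[n]$ gives $|\mu(-z)|u\le\epsilon/\eta$. Since $\mu(z)+\mu(-z)=a$, we obtain $au\le(B+\epsilon)/\eta$. ∎

### G.2 Proof of Proposition 3

Apply Prop. 2 with $\epsilon=1$ to each input, obtaining $z_j$ and $u_j$. The $n$ hyperplanes are distinct, because $n\ge3$. Choose $a_j$ so that $a_ju_j=B(1/\eta-1/2)$.

The function $\sum_ja_j\sigma_{z_j}$ has an implementation with $K=\mathbf 1\mathbf 1^\top+B(2/\eta-1)I$. It is stable, by the argument in App. G.1. Hence $\sum_ja_jw(z_j)\le1$, and some $j$ has $na_jw(z_j)\le1$.

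The function $f=na_j\sigma_{z_j}$ therefore satisfies $\|f\|_{\mathcal R,w}\le1$. If it is stable for $(\eta',B)$, then Prop. 2 gives

$$
\frac{nB}{2\eta}\le na_ju_j\le\frac{B+1}{\eta'}\le\frac{2B}{\eta'} .
$$

Thus $\eta'\le4\eta/n$. ∎

## H Networks that do not interpolate

**Proposition 5.** *Suppose no preactivation of $\theta$ vanishes on the data, and let $\mu$ be the representation of $f_\theta$ given by its neurons.*

1. *If $\lambda_{\max}(\nabla^2\mathcal L(\theta))\le2/\eta$, then (3) holds with $1/\eta$ replaced by $1/\eta+\frac M2\sqrt{2\mathcal L(\theta)}$.*
2. *If $\theta$ is a linearly stable local minimum, then (3) holds unchanged, and (4) holds with $2B$ in place of $B$.*

If the inputs have norm at most $R$, then $M\le R+1$. So part 1 with $A=[n]$ already implies the regularity bound of Liang et al. (2025, Cor. 3.3).

*Proof.* The formulas for $K$ in Lemma 2(1) remain valid, and $\nabla^2\mathcal L=\Phi\Phi^\top/n+E$. The matrix $E$ is block diagonal over the neurons. Its only nonzero entries in block $i$ couple $w_i^{(2)}$ to $(w_i^{(1)},b_i^{(1)})$, through the vector

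$$
\zeta_i=\frac1n\sum_j\big(f_\theta(x_j)-y_j\big)\,1_{\{x_j^\top w_i^{(1)}+b_i^{(1)}>0\}}\,\tilde x_j .
$$

Thus $\|E\|=\max_i\|\zeta_i\|\le M\sqrt{2\mathcal L}$. Under the hypothesis of part 1, we get $\lambda_{\max}(K)/n\le2/\eta+M\sqrt{2\mathcal L}$. The proof of (3) then gives part 1.

At a local minimum, $E=0$. Indeed, if $w_i^{(2)}\ne0$, then stationarity gives $w_i^{(2)}\zeta_i=0$. If $w_i^{(2)}=0$, the first-layer rows of $\Phi$ for neuron $i$ vanish, and so does the corresponding diagonal block of the Hessian. Positive semidefiniteness then forces $\zeta_i=0$. Lemma 1 does not assume interpolation, so (3) follows as before.

For (4), split the projection in App. C as $\Pi=\Pi_1+\Pi_2$, according to the two layers. Locally, $f_\theta(x_j)$ is affine in each layer separately. So $\Pi_m\nabla^2\ell_j\Pi_m=\Pi_m\phi_j\phi_j^\top\Pi_m$ for $m=1,2$, and this matrix vanishes for $j\notin A$. Lemma 1 gives $\operatorname{tr}(\Pi_mH)\le2B|A|/(n\eta)$ for each $m$. Adding the two inequalities and using the lower bound on $\operatorname{tr}(\Pi H)$ from App. C completes the proof. ∎
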